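# Exact Potts reconstruction from finitely many projections for generic or algebraic edge sets with corners and junctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In experiments, the piecewise constant Mumford–Shah (Potts) model reconstructs images from very few tomographic projections. We prove an exact recovery theorem for this model in the continuous domain. We consider piecewise constant images with finitely many smooth edges that meet in transversal corners, junctions or T-junctions. The edge set is assumed either to satisfy an explicit open and dense condition or to lie in an algebraic curve. For every sufficiently dense finite set of angles, such an image is the unique one of shortest jump set among all piecewise constant images with values in $[0,1]$ and the same projections. The required density depends on the image, but on no resolution or noise level. The gray values and the topology of the partition need not be known. For the same images and a fixed finite set of angles, Mumford–Shah regularization with suitable parameters converges in $L^1$ at least like the square root of the noise level.

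Keywords: Mumford–Shah functional, Potts model, sparse angle tomography, exact recovery, ridge functions, junctions

## 1. Introduction

Finitely many X-ray projections do not determine an image, so the regularizing term decides which image is reconstructed. Hohm, Storath and Weinmann [9] developed algorithms for the Mumford–Shah approach, which for Radon data minimizes

$$
\mathcal F(v)=\gamma\,\mathcal H^1(J_v)+\alpha\int_\Omega|\nabla v|^q\,dx+\sum_{\omega\in\Theta}\|R_\omega v-f_\omega\|_{L^2}^2 . \tag{1}
$$

Here $J_v$ is the jump set of $v$, and $R_\omega v(s)$ is the integral of $v$ over the line $\{\omega\cdot x=s\}$. The case $\alpha=\infty$, in which $v$ is piecewise constant, is the Potts model. Ramlau and Ring [17] applied it to tomography, and Storath *et al* [20] used it to recover the segments of the Shepp–Logan phantom from seven angles. This raises a question that comes before any algorithm: when the angles are finite in number, is the true image the one that the model selects?

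The regularization theory of (1) [12, 18] gives convergence to a solution of the data equation, but it does not identify that solution when the operator has a kernel. Compressed sensing started from a similar experiment [4]. The recovery theorem of Alberti *et al* [2] for the Radon transform uses a number of angles proportional, up to logarithms, to the wavelet sparsity. For an image with edges, this number grows with the resolution. For total variation regularization, stability of the edges is known under a nondegenerate source condition [5], and exact recovery from Fourier coefficients is known for an anisotropic variant [10]. In geometric tomography, four suitable X-rays determine a convex body among convex bodies [8], and finitely many moments determine the sublevel set of a polynomial [14]. These two results concern single shapes of known density.

In this paper, we answer the question for piecewise constant images $u$ whose smooth edges meet in transversal corners, junctions or T-junctions. We assume that the edge set is in general position or algebraic; see section 2.1. The first class is open and dense. The second includes edges made of line segments, conic arcs and polynomial arcs. For every sufficiently dense finite set of directions and every special function of bounded variation $v$ with values in $[0,1]$, we show that

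$$
c\,\|v-u\|_{L^1}\le \mathcal H^1(J_v)-\mathcal H^1(J_u)+C\max_{\omega\in\Theta}\|R_\omega(v-u)\|_{L^1}^{1/2}+C\|\nabla v\|_{L^1}^{1/3}. \tag{2}
$$

Hence every other piecewise constant image in this class with the same projections has a strictly longer jump set. To our knowledge, no published result gives exact recovery of curved edges and junctions by the Potts model from finitely many angles.

There are two main difficulties. First, curved edges have infinitely many degrees of freedom. We control them by backprojections that vanish exactly on the edges. For edges in general position, we construct these from rays that are nearly *perpendicular* to an edge, and not from the tangent rays that detect it microlocally. Second, rounding a corner at scale $r$ saves length of order $r$ and changes the data only by order $r^2$. No bounded linear certificate can exclude this. We use a blow-up at the scale of the possible saving, in which the finite set of directions becomes a complete one.

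Several ingredients are classical. Sums of ridge functions serve as uniqueness certificates in [6], and their relation to polynomials goes back to [15]. The fact that contractions act almost compactly on spaces of high smoothness is familiar from transfer operators [13, 19]. We also use vector fields in the spirit of calibrations [1], the Lipschitz approximation of boundaries with small excess [16], and quantization by the coarea formula, as in [7].

Section 2 contains the recovery theorem and its proof. In section 3, we derive convergence rates for (1) and show that exact recovery of curved edges fails for finite $\alpha$ and $q>1$ when the gray values lie in $(0,1)$.

## 2. Exact recovery from finitely many projections

We state the result in section 2.1 and construct the backprojections in section 2.2. In section 2.3, we decompose a competing image into displaced edges and a small remainder. The displacement is estimated in section 2.4, and the vertices are treated in section 2.5. Section 2.6 completes the proof.

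### 2.1. Image model and main result

Let $\Omega$ be the open unit disc. Let $\mathcal X$ be the set of $v\in SBV(\Omega)$ with values in $[0,1]$ and $L(v):=\mathcal H^1(J_v)<\infty$. We call $v\in\mathcal X$ *piecewise constant* if $\nabla v=0$ almost everywhere. Its level sets then form a countable partition whose perimeters add up to $2L(v)$, and the same holds in every open subset of $\Omega$ [3, theorems 4.17 and 4.23].

A finite set $\Theta\subset S^1$ is *$\delta$-dense* if every unit vector is within distance $\delta$ of $\Theta\cup-\Theta$. We do not distinguish between the projections for $\omega$ and $-\omega$. Functions are extended by zero outside $\Omega$, and
$$\|R_\Theta w\|=\max_{\omega\in\Theta}\|R_\omega w\|_{L^1}.$$

An *edge* is either a $C^\infty$ Jordan curve or a regular compact $C^\infty$ arc that is injective, except that its endpoints may coincide. Let $\Gamma\subset\Omega$ be a nonempty finite union of edges that meet only in common endpoints. The endpoints are called *vertices*, and the ends of edges at a vertex are called *branches*. We require each vertex to be of one of two types:

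- a *transversal corner or junction*, where the tangents of the branches are pairwise non-parallel;
- a *T-junction*, where there are three branches, two of which join to a $C^\infty$ curve that is transversal to the third.

A *regular image* with edge set $\Gamma$ is a function $u:\Omega\to[0,1]$ that equals a constant $u_j$ on each component $\Omega_j$ of $\Omega\setminus\Gamma$ and has different values on the two sides of every edge.

We write $\tau$ for a unit tangent and $\mathbf k$ for the curvature vector. We call $\Gamma$ *algebraic* if a nonzero polynomial vanishes on it. We say that $\Gamma$ is *in general position* if the following two conditions hold.

**(G1)** No line is perpendicular to $\Gamma$ at three points.

**(G2)** If a line is perpendicular to $\Gamma$ at two points $x\neq y$, then neither is a vertex, and $\mathbf k(x)+\mathbf k(y)\ne0$.

At a vertex, perpendicular means perpendicular to some branch.

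**Theorem 2.1.** *Let $u$ be a regular image whose edge set is in general position or algebraic. There are $\delta,c,C>0$, depending only on $u$, such that (2) holds for every $\delta$-dense $\Theta$ and every $v\in\mathcal X$. In particular, $u$ is the unique solution of*
$$
\min\{L(v):\ v\in\mathcal X\text{ piecewise constant},\ R_\omega v=R_\omega u\text{ for all }\omega\in\Theta\}.
$$

The number $\delta$ has to depend on $u$. Given $\Theta$, apply to the indicator function of a tiny disc one finite difference along each ray direction, with small generic step lengths. The positive and negative parts of the result are different unions of discs with equal projections and equal lengths.

We first check that general position is open and dense under deformations.

**Proposition 2.2.** *Let $\Gamma$ be the edge set of a regular image. For almost every sufficiently small polynomial map $P:\mathbb R^2\to\mathbb R^2$ of degree at most five, $(\mathrm{id}+P)(\Gamma)$ is in general position. General position persists under smooth deformations that are $C^2$-close to the identity.*

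**Proof.** Polynomials of degree five realize arbitrary 2-jets at two distinct points and arbitrary 1-jets at three distinct points. A violation for the deformed set has one of three forms:

- Three points are collinear, with tangents perpendicular to their line. These are four equations in three curve parameters.
- A chord is perpendicular at both ends, one of which is a vertex. These are two equations in one parameter.
- A chord is perpendicular at both ends and orthogonal to the sum of the two curvature vectors. These are three equations in two parameters.

In each case the equations are independent as functions of $P$. Indeed, collinearity is varied by the values of $P$, each perpendicularity by the first derivative at one point, and the curvature equation by a second derivative. The solutions, as pairs of $P$ and parameters, thus lie in manifolds of smaller dimension than the space of all $P$. Their projection to that space is a null set.

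Under small deformations, chords that are perpendicular at both ends have length bounded below. This is because a short chord either is almost tangent to one smooth curve or joins two non-parallel branches. Violations therefore pass to $C^2$ limits, which proves the second claim. □

### 2.2. Backprojections that vanish on the edges

For $g=(g_\omega)_{\omega\in\Theta}$, put
$$
R^*g(x)=\sum_{\omega\in\Theta}g_\omega(\omega\cdot x),\qquad \|g\|_m=\sum_{\omega\in\Theta}\|g_\omega\|_{C^m[-1,1]} .
$$
Then $|\int wR^*g|\le\|g\|_0\|R_\Theta w\|$.

For $k+1$ pairwise non-parallel directions, the powers $(\omega\cdot x)^k$ form a basis of the homogeneous polynomials of degree $k$. The coefficients in this basis depend continuously on the directions. Choosing directions close to fixed ones, we obtain the following fact.

**(P)** For every polynomial $P$ and every $m$, there are $\delta,C>0$ such that, for each $\delta$-dense $\Theta$, we have $P=R^*g$ with $\|g\|_m\le C$.

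Let $\Sigma$ be the compact one-dimensional manifold obtained from the disjoint union of the edges by gluing the two continuing branches at each T-junction. In scalar products, we identify a point of $\Sigma$ with its position in the plane. Distinct points of $\Sigma$ with the same position have non-parallel tangents. With derivatives taken in arc length, set
$$|f|_l=\sup|f^{(l)}|,\qquad \|f\|_m=\max_{l\le m}|f|_l,\qquad \|f\|_{-1}=0 .$$
Let $\mathcal Y^m$ be the closure in $C^m(\Sigma)$ of the restrictions of polynomials.

**Theorem 2.3.** *Let $\Gamma$ be in general position. There are $m\ge1$ and $\delta,C>0$ with the following property. For every $\delta$-dense $\Theta$ and every $f\in\mathcal Y^m$, there is $g$ with $R^*g=f$ on $\Sigma$ and $\|g\|_m\le C\|f\|_m$.*

**Proof.** A ridge function that reproduces $f$ near $x$ leaves copies of $f$ at the other points of the same rays. We arrange that these copies are stretched, so that their high derivatives are small.

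*Step 1: choice of the rays.* For $x\in\Sigma$ and $\omega\cdot\tau(x)\neq0$, let
$$
Y(x,\omega)=\{y\in\Sigma\setminus\{x\}:\omega\cdot y=\omega\cdot x\},\qquad Q_\omega(x,y)=\frac{|\omega\cdot\tau(y)|}{|\omega\cdot\tau(x)|}.
$$
The set $Y(x,\omega)$ is compact. With $\sup\emptyset=0$, define $V_0=1$ and
$$
V_{k+1}(x)=\inf_\omega\ \sup_{y\in Y(x,\omega)}Q_\omega(x,y)V_k(y).
$$
The choice $\omega=\tau(x)$ gives $V_1\le1$, so $V_k$ is nonincreasing in $k$. We claim that $V_3(x)<1$ for every $x$.

If the normal line at $x$ is perpendicular at no other point, then $V_1(x)<1$ by compactness. Otherwise it is perpendicular at exactly one more point $y$, and neither point is a vertex. In suitable coordinates, the curves near $x=A(0)$ and $y=B(0)$ are
$$
A(s)=\big(s,\tfrac12k_1s^2+O(s^3)\big),\qquad B(t)=\big(t,\ d+\tfrac12k_2t^2+O(t^3)\big),
$$
with $d>0$ and $k_1+k_2\ne0$. Let $G(s,t)=\log Q_\omega(A(s),B(t))$, where $\omega$ is perpendicular to $B(t)-A(s)$. Then
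$$
G=\log\frac{\det(B',B-A)}{|B'|}-\log\frac{\det(A',B-A)}{|A'|},
$$
and Taylor expansion gives $G(0,0)=0$ and $\partial_s\partial_tG(0,0)=(k_1+k_2)/d$. Hence there are arbitrarily small $s$ and $t=\pm s$ with
$$
G(0,t)-G(s,t)+G(s,0)=-\frac{k_1+k_2}{d}\,st+O(|s|^3)<0. \tag{3}
$$
On all lines close to the normal line, the intersection points other than those on $A$ and $B$ have ratios $Q\le Q_0$ with a fixed $Q_0<1$. Following the chords $A(0)\to B(t)\to A(s)\to B(0)$, we get
$$
\begin{aligned}
V_1(A(s))&\le\max\{Q_0,e^{G(s,0)}\},\\
V_2(B(t))&\le\max\{Q_0,e^{-G(s,t)}V_1(A(s))\},\\
V_3(x)&\le\max\{Q_0,e^{G(0,t)}V_2(B(t))\}.
\end{aligned}
$$
For small $s$, the claim follows from (3).

*Step 2: local approximation.* Prolong each end of $\Sigma$ by a smooth arc in $\Omega$ of length at most one, and call the resulting manifold $\tilde\Sigma$. We prove the following statement by induction on $k$.

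If $V_k(x)<a$, there are an open arc $U\subset\tilde\Sigma$ around $x$ and numbers $\delta,M>0$ such that, for all $m$ and all $\delta$-dense $\Theta$, every $f\in C_c^m(U)$ satisfies $f=R^*g+f^\flat$ on $\Sigma$ with
$$
\|g\|_m\le C_m\|f\|_m,\qquad |f^\flat|_l\le Ma^l|f|_l+C_m\|f\|_{l-1}\quad(0\le l\le m). \tag{4}
$$
Here $C_m$ is independent of $f$ and $\Theta$. It is essential that $M$ is independent of $m$.

For $k=0$, take $g=0$. Now let $V_{k+1}(x)<a$, and choose a direction $\omega_0$ that witnesses this inequality. Let $U_0$ be an arc around $x$ whose closure misses $Y=Y(x,\omega_0)$ and on which $|\omega_0\cdot\tau|$ is bounded below.

For each $y\in Y$, choose $\lambda_y>Q_{\omega_0}(x,y)$ and $a_y>V_k(y)$ with $\lambda_ya_y<a$. The induction hypothesis for $(y,a_y)$ gives an arc around $y$. Shrink it so that it misses $U_0$ and so that $Q_\omega(x',y')\le\lambda_y$ for $y'$ in the arc and $(x',\omega)$ near $(x,\omega_0)$. Finitely many of these arcs $U_j$ cover $Y$; denote their constants by $\lambda_j,a_j,M_j$. Take $\chi_j\in C_c^\infty(U_j;[0,1])$ with $\sum_j\chi_j=1$ near $Y$.

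Let $U\Subset U_0$ be a small arc around $x$, let $\omega\in\Theta$ be close to $\omega_0$, and put $\pi(y)=\omega\cdot y$. By compactness, every $y\in\Sigma$ with $\pi(y)\in\pi(U)$ lies in $U_0$ or in $\{\sum_j\chi_j=1\}$. Define $g_0=f\circ(\pi|_{U_0})^{-1}$, extended by zero. Then
$$
f=g_0\circ\pi-\sum_jf_j\quad\text{on }\Sigma,\qquad f_j=\chi_j\cdot(g_0\circ\pi).
$$
On the support of $f_j$, the map $(\pi|_{U_0})^{-1}\circ\pi$ has derivative at most $\lambda_j$ in modulus. The chain and product rules give
$$|f_j|_l\le\lambda_j^l|f|_l+C_m\|f\|_{l-1},$$
uniformly in $\omega$. Applying the induction hypothesis to each $f_j$ proves (4) with $M=1+\sum_jM_j$.

*Step 3: exact interpolation.* Every $f\in C^m(\Sigma)$ has an extension to $\tilde\Sigma$ that increases each of $\|f\|_m$ and $\|f\|_{m-1}$ by a factor of at most three. To obtain it, let the $m$th derivative fall linearly to zero on a sufficiently short interval, and integrate.

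Steps 1 and 2 and a finite partition of unity now give (4) for all $f\in C^m(\Sigma)$ with $l=m$, with some $a<1$ and some $M$ independent of $m$. They also give $\|f^\flat\|_{m-1}\le C_m\|f\|_{m-1}$. Fix $m\ge1$ with $Ma^m\le1/8$. For every $f$, there is then $g$ with
$$
\|g\|_m\le C\|f\|_m,\qquad\|f-R^*g\|_m\le\tfrac18\|f\|_m+C_1\|f\|_{m-1}. \tag{5}
$$

The unit ball of $\mathcal Y^m$ is precompact in $C^{m-1}(\Sigma)$. It therefore contains finitely many polynomials that form a $1/(4C_1)$-net for it in that norm. Decrease $\delta$ so that (P) applies to all of them. For $f$ in the unit ball, choose a nearest polynomial $P$ of the net and apply (5) to $f-P$. This yields $g$ with $\|g\|_m\le C$ and $\|f-R^*g\|_m\le1/2$. The remainder belongs to $\mathcal Y^m$, so we can iterate and sum a geometric series. □

Only the next corollary is used in the sequel.

**Corollary 2.4.** *Let $\Gamma$ be in general position or algebraic. There are a finite set $S\subset\Gamma$ containing the vertices and a dense open set $\Omega'\subset\Omega$ containing $\Gamma\setminus S$ with the following property. If $F\in C_c^\infty(\Omega')$ vanishes on $\Gamma$ and $\varepsilon>0$, then there are $\delta,C>0$ such that*
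$$
\Big|\int Fw\Big|\le\varepsilon\int|w|\operatorname{dist}(\cdot,\Gamma)+C\|R_\Theta w\| \tag{6}
$$
*for all $w\in L^1(\Omega)$ and all $\delta$-dense $\Theta$.*

**Proof.** It suffices to find $g$, bounded independently of $\Theta$, such that $R^*g=0$ on $\Gamma$ and $|\nabla(F-R^*g)|\le\varepsilon$ in $\Omega$.

In general position, take $\Omega'=\Omega$ and let $S$ be the set of vertices. Approximate $F$ in $C^m(\overline\Omega)$ by a polynomial $P$. The restriction of $P$ to $\Sigma$ is small, so by theorem 2.3 it equals the restriction of a small backprojection. Subtract this backprojection from $P$ and use (P).

In the algebraic case, let $P_0$ be a squarefree polynomial that vanishes on $\Gamma$. Its zero set has finitely many singular points. Let $S$ consist of the vertices and the singular points on $\Gamma$, and put $\Omega'=\{x\in\Omega:P_0(x)\ne0\}\cup(\Gamma\setminus S)$. By the implicit function theorem, $\Omega'$ is open and $F/P_0\in C_c^\infty(\Omega')$. Approximate $F/P_0$ in $C^1(\overline\Omega)$ by a polynomial $P_1$, and apply (P) to $P_0P_1$. □

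### 2.3. Decomposition of a competing image

Parametrize the $i$th edge, of length $L_i$, by arc length $t\mapsto c_i(t)$. Let $n_i$ be the unit normal pointing to the larger value of $u$. We use the coordinates $(t,y)\mapsto c_i(t)+yn_i(t)$. Put $\varrho_i(t)=\theta t(L_i-t)$ for an arc and $\varrho_i=\theta$ for a Jordan curve without vertices. Define the lens-shaped sets $N_i^k=\{|y|<k\varrho_i(t)\}$.

Fix $\theta>0$ so small that the sets $N_i^3\subset\Omega$ are disjoint and the coordinates are valid on them, with Jacobian in $[1/2,2]$. For small $\theta$, each set
$$O_j=\Omega_j\setminus\bigcup_i\overline{N_i^2}$$
is a connected finite union of Lipschitz domains. It thus satisfies a relative isoperimetric inequality.

Choose $\beta\in C_c^\infty((-2,2);[0,1])$ with $\beta=1$ on $[-1,1]$. Set $z_i=\beta(y/\varrho_i(t))n_i(t)$ on $N_i^3$ and $z_i=0$ elsewhere. Let $\psi_i(v)$ be the indicator function of the set where $v$ exceeds the mean of the two values of $u$ at the $i$th edge. For a piecewise constant $v$ with jump normal $\nu$, define the *excess*
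$$
E(v)=\int_{J_v}e\,d\mathcal H^1,\qquad e=1-\sum_i[\psi_i(v)]\,z_i\cdot\nu\ \ge0,
$$
where the bracket denotes the jump in direction $\nu$.

Let $T=\bigcup_i(N_i^2\setminus N_i^1)$. Let $d_V$ be the distance to the vertices, with $d_V=1$ if there are none. Then $|\operatorname{div}z_i|\le C(1+\mathbf 1_T/d_V)$, which is integrable. Integration by parts is justified by cutting off shrinking discs around the vertices, and it gives
$$
E(v)=L(v)-L(u)+\sum_i\int(\psi_i(v)-\psi_i(u))\operatorname{div}z_i .
$$
On $N_i^3$ we have $|\psi_i(v)-\psi_i(u)|\le C|v-u|$. With $w=v-u$, it follows that
$$
E(v)\le L(v)-L(u)+C_0\Big(\|w\|_{L^1}+\int_T\frac{|w|}{d_V}\Big). \tag{7}
$$

**Lemma 2.5.** *For every sufficiently small $\lambda>0$, there are $r_\lambda,C_\lambda>0$ such that the following holds. Let $v$ be piecewise constant, and suppose that $E(v)\le r$ and $\|w\|_{L^1}\le r$, where $0<r\le r_\lambda$. Then*
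$$
w=(\bar u-u)+\sum_i\varphi_i+\zeta, \tag{8}
$$
*with the following properties.*

*(i) The function $\bar u$ is constant on each $\Omega_j$ and independent of $\lambda$, and $\Delta:=\|\bar u-u\|_\infty\le Cr$.*

*(ii) The layer $\varphi_i$ equals $-b_i(\mathbf 1_{\{0<y<h_i(t)\}}-\mathbf 1_{\{h_i(t)<y<0\}})$, where $b_i$ is the jump of $\bar u$ across the edge. The function $h_i$ is $\lambda$-Lipschitz, vanishes at the endpoints, and satisfies*
$$|h_i|\le\min\{\varrho_i,C_\lambda\sqrt r\},\qquad\int (h_i')^2dt\le C_\lambda r .$$

*(iii) The remainder satisfies $|\zeta|\le1$ and $\|\zeta\|_{L^1}\le C_\lambda r^2$.*

*Moreover, $\mathcal H^1(J_v\cap B_s(p))\le C(s+r)$ for every vertex $p$ and all $s>0$.*

**Proof.** *Gray values.* On $O_j$ we have $e=1$, so the perimeters in $O_j$ of the level sets of $v$ add up to at most $2r$. By the isoperimetric inequality, the level sets that fill at most half of $O_j$ have total area at most $Cr^2$. Hence $v$ takes a single value on $O_j$ outside a set of area $Cr^2$. Let $\bar u$ take this value on $\Omega_j$. Then (i) holds, and the $b_i$ are bounded below by a positive constant.

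*Slices.* Fix an edge and drop its index. Let $\mu$ be the image of the measure $e\,\mathcal H^1|_{J_v\cap N^3}$ under $(t,y)\mapsto t$. Its mass is at most $r$. For almost every $t$, the slice $v(t,\cdot)$ is a step function whose jumps and traces are those of $v$ [3, theorem 3.108].

Split $J_v$ into $J'=\{e\ge1/2\}$ and $J''=\{e<1/2\}$. Note that $\mathcal H^1(J')\le2r$. At a point of $J''\cap N^3$, we have $|y|<2\varrho$ and $|\nu\cdot n|>1/2$, and $\psi(v)$ jumps upward along the slice. Any two such points on a slice are therefore separated by a point of $J'$. For each interval $I$, the area formula yields
$$
\mathcal H^1(J_v\cap N^3\cap\{t\in I\})\le C(|I|+\mu(I)). \tag{9}
$$
This also proves the last assertion of the lemma.

Fix $\kappa>0$ so that $\varrho$ varies by at most ten percent within distance $\kappa\varrho(t)$ of $t$. Let $|t-t'|\le\kappa\varrho(t)$, and let $I$ be the closed interval between $t$ and $t'$. The $L^1$ distance of two slices is bounded by the variation of $v$ in the $t$ direction. Since $e\ge(\nu\cdot\tau)^2/2$, the Cauchy–Schwarz inequality and (9) give, for $t,t'$ outside a null set,
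$$
\int_{|y|<5\varrho(t)/2}|v(t,y)-v(t',y)|\,dy\le C\sqrt{(|I|+\mu(I))\,\mu(I)} . \tag{10}
$$

Call $t$ *good* if its slice has exactly one jump, at a height $h(t)$ with $|h(t)|<2\varrho(t)$, and agrees with $\bar u$ for $2\varrho<|y|<3\varrho$. The slices that meet $J'$ have measure at most $Cr$. Every other slice has at most one jump. If it is not good, then $v\ne\bar u$ on one of its two outer segments of length $\varrho(t)$. These segments lie in the sets $O_j$, so the integral of $\varrho$ over such $t$ is at most $Cr^2$. Since $\varrho$ vanishes only linearly at the endpoints, these $t$ also have measure at most $Cr$.

*Lipschitz approximation.* Let $\lambda'$ be a small constant multiple of $\lambda$. By the maximal inequality, there is a compact set $\mathcal G$ of good parameters, avoiding the null set in (10), such that:

- the complement of $\mathcal G$ has measure at most $Kr$, where $K=K(\lambda)$;
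- $\mu(I)\le\lambda'^2|I|$ for every interval $I$ that meets $\mathcal G$.

Discard the points with $\kappa\varrho(t)<2Kr$. They lie within $C_\lambda r$ of the endpoints. For the remaining $t,t'\in\mathcal G$ with $|t-t'|\le2Kr$, estimate (10) becomes
$$
|h(t)-h(t')|\le C\sqrt{|I|\mu(I)}\le C\lambda'|I| .
$$
Interpolate $h$ linearly across the gaps of $\mathcal G$. The result is $C\lambda'$-Lipschitz. On a gap $I$, we have $\int_I(h')^2\le C\mu(I)$. Almost everywhere on $\mathcal G$, we have $(h')^2\le C\,d\mu/dt$. Hence $\int(h')^2\le Cr$.

For an arc, the first remaining point $t_0$ satisfies $t_0\le C_\lambda r$ and $|h(t_0)|\le Ct_0$. At $t_1=t_0/\lambda'$, we thus have $|h(t_1)|\le C\lambda't_1$. Redefine $h$ on $[0,t_1]$ to be linear with $h(0)=0$, and do the same at the other end. Then $h$ is $\lambda$-Lipschitz and $\int(h')^2\le C_\lambda r$. For small $\lambda$, also $|h|\le\varrho$.

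*The remainder.* Define $\zeta$ by (8). It is the difference of two functions with values in $[0,1]$. The parts of the lenses over the end intervals have area at most $C_\lambda r^2$. On the other slices over $\mathcal G$, $\zeta$ vanishes. The gaps have total length at most $Kr$, and by (10) each of their slices contributes at most $C_\lambda r$, apart from a portion lying in the sets $O_j$. Those portions and the exterior of the lenses contribute at most $Cr^2$. This proves (iii).

Finally, (8) gives $\|h\|_{L^1}\le C_\lambda r$, and the Lipschitz bound gives $|h|\le C_\lambda\sqrt r$. In particular, $|h|\le\varrho$ also holds on edges without vertices. □

The projection of a layer along transversal rays is easy to describe. We call $t\mapsto c(t)+h(t)n(t)$ the *displaced edge*.

**Lemma 2.6.** *Suppose that $\eta\le|\omega\cdot\tau|\le2\eta$ on a subarc of an edge, that $\lambda\le\eta/10$, and that $\sup|h|$ is small enough in terms of $\eta$. Then the subarc and its displaced copy are graphs of functions $Y,\tilde Y$ of $s=\omega\cdot x$, with slopes at most $C_\eta$. Locally, the projection of the layer is $\pm b\ell$, where $\ell=\tilde Y-Y$. If $t(s)$ and $\tilde t(s)$ are the parameters on the two curves, then*
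$$
\frac{|h(t(s))|}{4\eta}\le|\ell(s)|\le\frac{4|h(t(s))|}{\eta},\qquad
|\ell'(s)|\le C_\eta\big(|h'(\tilde t(s))|+\sup|h|\big). \tag{11}
$$

**Proof.** The displaced edge has tangent vector $(1+O(h))\tau+h'n$, whose $\omega$-component has constant sign and modulus at least $\eta/2$. This gives the graph property. From $\omega\cdot(c(t)-c(\tilde t))=h(\tilde t)\,\omega\cdot n(\tilde t)$ we get $|t-\tilde t|\le|h(\tilde t)|/\eta$, and hence $|h(t)-h(\tilde t)|\le|h(\tilde t)|/10$. Now multiply
$$c(\tilde t)+h(\tilde t)n(\tilde t)-c(t)=\ell\,\omega^\perp$$
by $n(\tilde t)$. This gives $|\ell|\,|\omega\cdot\tau(\tilde t)|=|h(\tilde t)|+O(|t-\tilde t|^2)$, and the first estimate follows. The second follows by comparing the two tangent vectors. □

### 2.4. Estimate of the edge displacement

We first prove (2) for piecewise constant $v$, arguing by contradiction. If it fails, there are $(1/n)$-dense sets $\Theta_n$ and piecewise constant $v_n=u+w_n$ such that
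$$
L(v_n)-L(u)+n\|R_{\Theta_n}w_n\|^{1/2}<\tfrac1n\|w_n\|_{L^1}. \tag{12}
$$
Then $w_n\ne0$, the $v_n$ are bounded in $BV$, and $\|R_{\Theta_n}w_n\|\to0$. By (P), all moments of $w_n$ tend to zero. Compactness in $BV$ gives $w_n\to0$ in $L^1$. Define
$$
r_n=(C_0+1)\Big(\|w_n\|_{L^1}+\int_T\frac{|w_n|}{d_V}\Big). \tag{13}
$$
Then $0<r_n\to0$, and (7) and (12) imply
$$
E(v_n)\le r_n,\qquad\|R_{\Theta_n}w_n\|\le r_n^2/n^2. \tag{14}
$$
Thus lemma 2.5 applies for each fixed small $\lambda$ and all large $n$. We shall show that both terms in (13) are $o(r_n)$ along a subsequence, which is a contradiction. From now on we mostly omit the index $n$.

Call $\omega$ *admissible at* $p\in S$ if the line $\{\omega\cdot(x-p)=0\}$ is transversal to all branches at $p$, meets the rest of $\Gamma$ transversally, and contains no other point of $S$. A point of $S$ that is not a vertex is regarded as having two opposite branches. By Sard's theorem, almost every $\omega$ is admissible. The line then meets $\Gamma\setminus\{p\}$ in finitely many points, which we call *remote points*.

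**Lemma 2.7.** *We have $\|w\|_{L^1}=o(r)$ and $\Delta=O(r^2)$.*

**Proof.** Let $\eta>0$ be a small constant, to be fixed in terms of $u$. For each $p\in S$ and each branch at $p$, with outgoing tangent $\tau$, choose an admissible $\omega$ with $\eta<\omega\cdot\tau<2\eta$. Then fix $\lambda$ so small that lemma 2.6 applies near all intersections of these finitely many lines with $\Gamma$. Put
$$H^2=\sum_i\int h_i^2\,dt .$$

*Away from $S$.* By (8), $\int|w|\operatorname{dist}(\cdot,\Gamma)\le C(\Delta+H^2+r^2)$. For each fixed $F$ as in corollary 2.4, estimates (6) and (14) therefore give
$$
\int Fw=o(\Delta+H^2+r^2). \tag{15}
$$
Take first $F\in C_c^\infty(\Omega_j\cap\Omega')$ with integral one. The layers eventually miss its support. Using all $j$, we obtain
$$
\Delta\le Cr^2+o(H^2). \tag{16}
$$
Next take $F=\chi(t)\,y\,\beta(y/\varepsilon)$ near the $i$th edge. Here $\chi\ge0$ is smooth and supported away from $S$, and $\varepsilon$ is small and fixed. For large $n$,
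$$\Big|\int F\varphi_i\Big|\ge\frac{b_i}{4}\int\chi h_i^2\,dt .$$
The other terms of (8) contribute at most $C\varepsilon(\Delta+r^2)$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, (15) and (16) show that
$$
\|h_i\|_{L^2(A)}=o(H+r)\quad\text{for every compact subarc }A\subset\Gamma\setminus S. \tag{17}
$$

*Near $S$.* Consider one branch at $p$ and its direction $\omega$. Choose $\omega_n\in\Theta_n$ with $\omega_n\to\omega$. Let $f$ be the projection of $\sum_i\varphi_i$, as a function of $s=\omega_n\cdot(x-p)$ on a small fixed interval $(0,s_0)$. It is a finite sum of terms $\pm b\ell$. They come from the chosen branch, from the other branches at $p$ with $\omega\cdot\tau>0$, and from the remote points.

By (8), (14) and (16), we have $\|f\|_{L^1}\le C(H+r)^2$. The Lipschitz constant of $f$ is bounded, so $\|f\|_\infty\le C(H+r)$. Consequently,
$$\|f\|_{L^2}\le C(H+r)^{3/2}=o(H+r).$$

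By (11) and a change of variables, the $L^2$ norm of each $\ell$ is comparable, with absolute constants, to $|\omega\cdot\tau|^{-1/2}$ times the $L^2$ norm of $h$ on the corresponding arc. The remote points contribute $o(H+r)$ by (17). A branch opposite to the chosen one does not contribute. For all remaining branches, $|\omega\cdot\tau|$ is bounded below independently of small $\eta$. On an initial piece $A$ of the chosen branch, of fixed positive length, we thus obtain
$$
\|h\|_{L^2(A)}\le C\sqrt\eta\,H+o(H+r),
$$
where $C$ depends only on $u$.

Summing over the branches and using (17) gives $H\le C\sqrt\eta\,H+o(H+r)$. With $C\sqrt\eta<1/2$, we conclude that $H=o(r)$. Both assertions now follow from (8) and (16). □

### 2.5. Blow-up at the vertices

**Lemma 2.8.** *For every vertex $p$, the functions $x\mapsto w_n(p+r_nx)$ converge to zero in $L^1_{\rm loc}(\mathbb R^2)$ along a subsequence.*

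**Proof.** Use $p$ as the origin, and let $\tau_1,\dots,\tau_k$ be the outgoing tangents. By the last assertion of lemma 2.5, the rescaled functions are bounded in $BV_{\rm loc}$. A subsequence converges in $L^1_{\rm loc}$ to some $W$ with $|W|\le1$.

For one fixed $\lambda$, we may also assume that the rescaled heights $h(rt)/r$ converge locally uniformly on every branch, with $t$ measured from $p$. Their limits are bounded by $C\sqrt t$, because $\int(h')^2\le Cr$. Therefore
$$
W=\sum_{i=1}^k\Phi_i+Z,\qquad Z\in L^1(\mathbb R^2), \tag{18}
$$
where $\Phi_i$ is a layer along the ray $\mathbb R_+\tau_i$, with the corresponding jump of $u$ and with height at most $C\sqrt t$.

*Step 1: the projections of $W$ are constant.* We claim that
$$
\int g(\omega\cdot x)W(x)\,dx=0 \tag{19}
$$
whenever $g$ is a Schwartz function with $\int g=0$ and $\omega\cdot\tau_i\ne0$ for all $i$. By (18) and dominated convergence, it suffices to consider compactly supported $g$ and almost every $\omega$.

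For each small $\lambda$ of the form $1/j$, consider two sequences of measures of bounded mass:

- the measures $r^{-1}\sum_i(h_i')^2\,dt$ on $\Gamma$;
- the images on $S^1$ of $r^{-2}|\zeta|\,dx$ under $x\mapsto x/|x|$.

Along a diagonal subsequence, they converge weakly to measures $\mu_\lambda^1$ and $\mu_\lambda^2$. Altogether, these limits have only countably many atoms. For almost every admissible $\omega$, no remote point is an atom of any $\mu^1_\lambda$, and $\pm\omega^\perp$ are not atoms of any $\mu^2_\lambda$. Fix such an $\omega$. Then fix $\lambda$ small enough for lemma 2.6 to apply at all intersections with its line, and take $\omega_n\in\Theta_n$ with $\omega_n\to\omega$.

Let $g$ be supported in $[-K,K]$. By (14),
$$
r^{-2}\int g(\omega_n\cdot x/r)\,w(x)\,dx\to0. \tag{20}
$$
The part of this expression over $B_{\Lambda r}$ tends to $\int_{B_\Lambda}g(\omega\cdot x)W$. We estimate the part outside $B_{\Lambda r}$ using (8), for large fixed $\Lambda$.

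The term $\bar u-u$ contributes $O(\Delta/r)=o(1)$. Near $p$, the layers leave the strip $|\omega_n\cdot x|\le Kr$ within $B_{\Lambda r}$, by transversality.

At a remote point, the parameters $\tilde t(s)$ with $|s|\le Kr$ fill an interval $I$ of length $O(r)$ that shrinks to this point. Since $\int g=0$, only the oscillation of $\ell$ matters. By (11), the contribution is at most
$$
\frac Cr\operatorname*{osc}_{|s|\le Kr}\ell\ \le\ C\Big(\frac1r\int_I(h')^2dt\Big)^{1/2}+C\sup|h| .
$$
This tends to zero because the remote point is not an atom of $\mu^1_\lambda$.

Finally, the upper limit of the contribution of $\zeta$ is at most
$$C\mu_\lambda^2\big(\{\xi\in S^1:|\omega\cdot\xi|\le2K/\Lambda\}\big),$$
which tends to zero as $\Lambda\to\infty$. Hence (20) implies (19).

*Step 2: $W$ vanishes.* Let $F$ be a Schwartz function whose Fourier transform has compact support off the lines $\{\xi\cdot\tau_i=0\}$. Fourier inversion in polar coordinates gives $F(x)=\int g_\omega(\omega\cdot x)\,d\omega$. Here the $g_\omega$ form a bounded family of Schwartz functions with integral zero, and $\omega$ ranges over a compact set on which all $\omega\cdot\tau_i\neq0$. By (18), Fubini's theorem applies, and (19) gives $\int FW=0$.

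Thus $\widehat W$ is supported on these lines. A distribution of order $N-1$ is annihilated by every smooth function whose derivatives up to order $N-1$ vanish on its support [11, theorem 2.3.3, applied locally]. Since $\widehat W$ has finite order, we get
$$
\partial_{\tau_1}^N\cdots\partial_{\tau_k}^NW=0
$$
for some $N$.

Let $W_\varepsilon$ be a mollification of $W$ with a compactly supported kernel. It satisfies the same equation. Suppose that $-\tau_i$ is not an outgoing tangent. By (18), every derivative of $W_\varepsilon$ tends to zero along $x-t\tau_i$ as $t\to\infty$. A derivative that is annihilated by $\partial_{\tau_i}^N$ is a polynomial along these lines, and so it vanishes. We can therefore remove the factor $\partial_{\tau_i}^N$ from the equation. At a transversal corner or junction, this removes all factors, and $W=0$.

At a T-junction, only the two factors along the continuing curve remain. Since $W_\varepsilon$ is bounded, it is constant in that direction. Thus $W$ depends only on the normal coordinate $y$. Let $b$ and $b'$ be the jumps of $u$ in the direction of increasing $y$ across the two continuing branches. They differ, because $u$ jumps across the third branch.

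Consider (18) on windows of fixed size that move to infinity along the first of these branches. It shows that, almost everywhere, $W(y)\in\{0,-b\}$ for $y>0$ and $W(y)\in\{0,b\}$ for $y<0$. The second branch gives the same statement with $b'$. Hence $W=0$. □

### 2.6. Proof of theorem 2.1

Pass to a subsequence along which lemma 2.8 holds at all vertices. The layers do not meet $T$. For each fixed $\Lambda$, lemmas 2.5, 2.7 and 2.8 give
$$
\frac1r\int_T\frac{|w|}{d_V}\le\sum_p\int_{B_\Lambda}\frac{|w(p+rx)|}{|x|}\,dx+\frac{C\Delta}{r}+\frac{\|\zeta\|_{L^1}}{\Lambda r^2}\le o(1)+\frac{C}{\Lambda}.
$$
Here we used that $|w|\le1$ and that $1/|x|$ is locally integrable. Since $\Lambda$ is arbitrary and $\|w\|_{L^1}=o(r)$, definition (13) gives $r=o(r)$. This contradiction proves (2) for piecewise constant $v$.

Now let $v\in\mathcal X$ and $G=\|\nabla v\|_{L^1}>0$. If $G>1$, then (2) holds once $C\ge c\pi+L(u)$. Otherwise put $\kappa=G^{2/3}$. The coarea formula gives
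$$\int\mathcal H^1\big(\Omega\cap\partial^*\{v>t\}\setminus J_v\big)\,dt=G .$$
By averaging, there is a progression of levels with spacing $\kappa$ whose level boundaries have total length at most $G/\kappa$ outside $J_v$. Quantization at these levels yields a piecewise constant $\tilde v\in\mathcal X$ with
$$|\tilde v-v|\le\kappa,\qquad L(\tilde v)\le L(v)+G^{1/3}.$$
Since $\|R_\Theta(\tilde v-v)\|\le\pi\kappa$, inequality (2) for $\tilde v$ implies (2) for $v$, with a larger $C$. □

## 3. Consequences for Mumford–Shah regularization

We return to the functional (1) on $\mathcal X$, with $\gamma>0$, $q\ge1$ and $0<\alpha\le\infty$.

### 3.1. Convergence rates for a fixed set of angles

The following estimate applies to minimizers, and also to any other image whose functional value does not exceed that of $u$.

**Theorem 3.1.** *Let $u$ and $\Theta$ be as in theorem 2.1, and let $\sum_\omega\|R_\omega u-f_\omega\|_{L^2}^2\le\sigma^2$. Every $v\in\mathcal X$ with $\mathcal F(v)\le\mathcal F(u)$ satisfies*
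$$
\|v-u\|_{L^1}+|L(v)-L(u)|\le C\Big(\frac{\sigma^2}{\gamma}+\gamma^{1/3}+\Big(\frac\gamma\alpha\Big)^{1/(3q-1)}\Big), \tag{21}
$$
*where $C$ depends only on $u$ and $q$. For $\gamma=\sigma^{3/2}$ and $\alpha\ge\sigma^{2-3q/2}$, the right-hand side is $O(\sqrt\sigma)$.*

**Proof.** Let $B$ be the bracket in (21), let $\rho^2$ be the data term of $v$, and let $G=\|\nabla v\|_{L^1}$. If $\alpha=\infty$, the terms with $G$ are absent. The hypothesis and Hölder's inequality give
$$
L(v)-L(u)+D\le\frac{\sigma^2}{\gamma},\qquad D:=\frac{\rho^2}{\gamma}+\pi^{1-q}\frac\alpha\gamma G^q . \tag{22}
$$
We have $\|R_\Theta(v-u)\|\le\sqrt2(\rho+\sigma)$. Young's inequality gives $\sigma^{1/2}\le B$ and, for every $\varepsilon>0$, $\rho^{1/2}+G^{1/3}\le\varepsilon D+C_\varepsilon B$. Hence (2) yields
$$
c\|v-u\|_{L^1}\le L(v)-L(u)+\tfrac12D+CB. \tag{23}
$$
Combining (22) and (23), we get $c\|v-u\|_{L^1}+D/2\le CB$. The difference $L(v)-L(u)$ is then bounded above by (22) and below by (23). □

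### 3.2. Finite smoothness weights

For $q>1$, the restriction to $\alpha=\infty$ in the exact recovery statement cannot be removed.

**Proposition 3.2.** *Let $u$ be a regular image with values in $(0,1)$ and at least one edge that is not straight. Let $\Theta$ be finite, $q>1$ and $0<\alpha,\gamma<\infty$. Then some $v\in\mathcal X$ has the same projections as $u$ and satisfies $\gamma L(v)+\alpha\int|\nabla v|^q<\gamma L(u)$.*

**Proof.** Let $\omega_1,\dots,\omega_M$ be the pairwise non-parallel directions of $\Theta$. Choose a short arc inside an edge on which neither the curvature nor any $\omega_j\cdot\tau$ vanishes. Displace this arc by $\varepsilon$ times a smooth nonnegative bump in the direction of the curvature vector. The resulting image $u_\varepsilon$ satisfies $L(u_\varepsilon)\le L(u)-c\varepsilon$. By transversality, the projections of $w=u_\varepsilon-u$ are smooth and of order $\varepsilon$ in every $C^k$ norm.

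We cancel these projections one at a time. Suppose that the current $w$ is compactly supported in $\Omega$ and that $R_{\omega_i}w=0$ for $i<j$. Then $w$ annihilates all polynomials of degree at most $j-2$. Hence $R_{\omega_j}w=g^{(j-1)}$ for some $g\in C_c^\infty(-1,1)$. Let $\chi$ be a bump function with integral one, supported sufficiently close to zero, and put
$$
\phi=\Big(\prod_{i<j}\frac{\omega_i^\perp\cdot\nabla}{\omega_i^\perp\cdot\omega_j}\Big)\big[g(\omega_j\cdot x)\,\chi(\omega_j^\perp\cdot x)\big].
$$
Then $\phi\in C_c^\infty(\Omega)$, $R_{\omega_i}\phi=0$ for $i<j$, and $R_{\omega_j}\phi=R_{\omega_j}w$. Replace $w$ by $w-\phi$ and continue. The supports can be chosen independently of $\varepsilon$, so all corrections are of order $\varepsilon$ in every $C^k$ norm.

Subtracting their sum from $u_\varepsilon$ gives an image $v$ with the projections of $u$. For small $\varepsilon$, it belongs to $\mathcal X$, and its penalty is at most $\gamma L(u)-c\gamma\varepsilon+C\alpha\varepsilon^q<\gamma L(u)$. □

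## 4. Conclusion and outlook

We have shown that the Potts model identifies a regular image with generic or algebraic edge set from any sufficiently dense finite set of projections. This includes transversal corners and junctions of arbitrary angles, even though the length penalty on its own would round or move them. For these images, Mumford–Shah regularization with suitable parameters converges to the true image while the angles stay fixed.

The proof gives no explicit bound on the number of angles. It does not cover cusps or crossings of two smooth curves, such as the overlapping ellipses of the Shepp–Logan phantom. The results concern the Euclidean length in the continuous domain, and they do not show that a particular algorithm reaches the required functional value. Natural next questions are quantitative bounds on $\delta$, the crystalline lengths induced by the discretization in [9], and exact recovery at junctions for $q=1$ and finite $\alpha$.
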